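# Limits of Self-Tuned Order Selection in Vector Autoregression with $m$-wise Independent Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean square information criterion (MIC) recovers the order of a stable vector autoregression whenever the sample autocovariances are consistent, provided that its penalty lies below an unknown gap. In practice the penalty is self-tuned from the data. We ask how much independence strictly stationary, finite-variance errors must have if the gap is not known. In dimension at least two, no order selection method is consistent for all triplewise independent errors, even among $\beta$-mixing errors with all moments. Fourwise independence is enough for BIC. For the self-tuned MIC the threshold is eight. It is consistent for all eightwise independent errors. In every dimension, however, it overfits a bounded, sevenwise independent, non-ergodic white noise with probability bounded away from zero. Finally, in dimension at least two, every data-driven method is matched in consistency by one deterministic penalty on all classes defined by a $\beta$-mixing rate and eight finite moments.

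## 1 Introduction

A vector autoregression (VAR) describes a $k$-dimensional series by
$$Z_t=\sum_{i=1}^{p_0}A_iZ_{t-i}+\epsilon_t .$$
Its order $p_0$ must be chosen before the model can be used. BIC and the Hannan–Quinn (HQ) criterion do this consistently when the errors are independent or are suitably regular martingale differences (Hannan and Quinn, 1979; Nielsen, 2006; see Mendes, 2026, for nonlinear models). For errors that are only uncorrelated, the results we know impose a rate of mixing (Boubacar Maïnassara and Kokonendji, 2016).

Hellstern and Shojaie (2025) seek weaker assumptions. Let $\hat L(p)$ be the mean squared residual of the least squares VAR($p$) fit to $n$ observations, and let $q=p_{\max}\ge1$. Their MIC estimator is
$$\hat p(\lambda)=\arg\min_{0\le p\le q}\ \hat L(p)+\lambda p .$$
They prove consistency for fixed $\lambda\in(0,M)$, where the gap $M$ depends on the unknown process, and they point out that only consistent sample autocovariances are needed. Since $M$ is unknown, they recommend the self-tuned penalty
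$$\lambda_{\rm ST}=\mathrm{MD}\sqrt{\frac{n}{k^2\log n}},\qquad \mathrm{MD}=\frac{|\hat L(q)-\hat L(2q)|}{q}.$$
Their theorems do not cover this choice. It is natural to hope that it, or some better tuning rule, keeps the generality of the oracle result.

We show that no rule does, and we measure the shortfall in terms of $m$-wise independence. For stationary, finite-variance errors and $k\ge2$, a consistent method exists exactly when $m\ge4$. For every $k$, the self-tuned MIC is consistent exactly when $m\ge8$. Self-tuning thus needs strictly more independence than BIC.

Two lines of earlier work are closest. The first concerns hypotheses about ergodic processes that cannot be tested (Ornstein and Weiss, 1990; Ryabko, 2009; Yao, 2026). We borrow its device of diagonalizing with rare, long-lived regimes. Here the hypothesis is a parameter restriction in a stable linear model, and exact triplewise independence must survive every stage. Serial independence itself is consistently testable under ergodicity (Khaleghi and Lugosi, 2021). The second line constructs $m$-wise independent sequences that violate the central limit theorem (Janson, 1988; Bradley, 1989; Bradley and Pruss, 2009). Because of such examples, our consistency proof for MIC must work without a Gaussian limit.

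Section 2 explains the obstruction for one series. Section 3 gives the multivariate lower bound, Section 4 treats the self-tuned penalty, and Section 5 concludes. Proofs are in the appendices.

*Notation:* A sequence is $m$-wise independent if any $m$ of its terms are independent. It is $R$-dependent if its terms at times $t\le0$ are independent of those at times $t>R$. The mixing coefficient $\beta(h)$ is the total variation distance $d_{\rm TV}$ between the joint law of $(\epsilon_t)_{t\le0}$ and $(\epsilon_t)_{t\ge h}$ and the product of their laws. A *selector* is a sequence of measurable functions $\hat p_n(Z_1,\dots,Z_n)$. It is consistent on a class if $\Pr(\hat p_n=p_0)\to1$ for each member. The class $\mathcal W_m$ consists of the stable VARs of order at most $q$ that have consistent sample autocovariances and strictly stationary, $m$-wise independent white noise errors (Appendix A).

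## 2 Hiding a lag in white noise

A white noise can follow a weakly correlated process $U$ nearly all the time, if a rare regime $V$ cancels the correlation. For $0<\delta<1$ and an integer $N$, let $B_t$ be i.i.d. Bernoulli$(\delta/N)$ and put $I_t=\max(B_{t-N+1},\dots,B_t)$. A direct calculation gives
$$\Pr(I\not\equiv0\text{ on }[1,N])\le2\delta,\qquad \Pr(I_0=I_h=1)\ge\delta^2/4, \tag{1}$$
$$\Pr(I\equiv1\text{ on }S)\ge\delta/4\quad\text{if }\operatorname{diam}S\le N/2. \tag{2}$$
For independent $U$, $V$ and $I$, the *splice* is $(1-I_t)U_t+I_tV_t$. Its first $N$ values usually agree with $U$.

The lower bounds in (1) and (2) do not depend on $N$. We may therefore fix the correlation of $U$ first, and then choose $N$ so large that a given selector detects it. Repeating this at infinitely many scales gives one process on which the selector fails.

**Proposition 1 (Uncorrelated errors).** *Let $k=1$. Every selector is inconsistent for some ergodic member of $\mathcal W_1$ of order $0$ or $1$ with standard normal marginals.*

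## 3 The multivariate lower bound

With two or more series, we can cancel all dependence among triples of errors and also control the mixing rate.

**Theorem 1 (No consistent selector).** *Let $k\ge2$. For every selector there is a positive sequence $r^*(h)\downarrow0$ with the following property. If $r(h)\downarrow0$ and $r(h)\ge r^*(h)$ infinitely often, then the selector is inconsistent for some member of $\mathcal W_3$ of order $0$ or $1$ whose errors have all moments and satisfy $\beta(h)=O(r(h))$.*

The proof gives two alternatives. Either the selector is inconsistent for a finitely dependent VAR(1), or, on a fixed white noise, it returns order one with probability tending to one along a subsequence. An elementary variance calculation shows that three cannot be replaced by four.

**Proposition 2 (Fourwise independence).** *For every $k$, BIC and HQ are consistent on $\mathcal W_4$. So is $\hat p(\lambda_n)$ whenever $\lambda_n\to0$ and $n\lambda_n\to\infty$ in probability.*

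Theorem 1 also limits adaptation to the strength of dependence. For a positive sequence $r(h)\downarrow0$, let $\mathcal M(r)$ consist of the members of $\mathcal W_1$ whose errors satisfy $\mathbb E|\epsilon_0|^8<\infty$ and $\beta(h)=O(r(h))$.

**Corollary 1 (No gain from tuning).** *Let $k\ge2$. For every selector there is a deterministic sequence $\lambda_n$ such that $\hat p(\lambda_n)$ is consistent on every class $\mathcal M(r)$ on which the selector is consistent.*

## 4 The self-tuned MIC estimator

Under fourwise independence, each superfluous lag changes the loss by $O_P(1/n)$. This upper bound is all that BIC needs. Self-tuning also needs a lower bound, because an unusually small MD gives an unusually small penalty. Since MD is quadratic in the sample autocovariances, this is a question about the limit laws of a quadratic form.

**Theorem 2 (Eightwise independence suffices).** *Let $k,q\ge1$, $c_n\to\infty$ and $c_n=o(n)$. Then $\hat p(c_n\mathrm{MD})$ is consistent on $\mathcal W_8$. In particular, so is $\hat p(\lambda_{\rm ST})$.*

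Neither ergodicity nor a moment beyond the second is assumed. The proof slides the sample window along the series. The normalized autocovariances then trace a path with nondegenerate quadratic variation. As in the occupation time formula for martingales, such a path spends no time on a given sphere.

**Theorem 3 (Sevenwise independence does not).** *For all $k,q\ge1$ there is a white noise in $\mathcal W_7$, with values in $\{-1,1\}^k$, such that*
$$\liminf_{n\to\infty}\Pr\{\hat p(c_n\mathrm{MD})>0\}>0$$
*whenever $0\le c_n=o(\sqrt n)$. In particular, $\hat p(\lambda_{\rm ST})$ is inconsistent. The process is a mixture of two stationary laws and is not ergodic.*

The sample autocovariances of this process are $\sqrt n$-consistent. In one component of the mixture, feedback makes those at lags $q+1,\dots,2q$ of order $1/n$, while lag one keeps its usual size $n^{-1/2}$. The calibration lags therefore understate the noise.

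### 4.1 Comparison with other criteria

The table records consistency on the whole of $\mathcal W_m$.

| Class | Some selector | BIC and HQ | Self-tuned MIC |
|---|---|---|---|
| $m=1$, or $m\le3$ and $k\ge2$ | no | no | no |
| $4\le m\le7$ | yes | yes | no |
| $m\ge8$ | yes | yes | yes |

## 5 Discussion

Consistent autocovariances identify the order when a lower bound on the gap is supplied. Without that bound, some further restriction on the errors is unavoidable. Fourwise independence and a known mixing rate with enough moments are two such restrictions. These are worst-case statements, and Theorem 2 supports the self-tuned MIC in the usual setting of i.i.d. errors.

We leave two questions open. The first is whether a consistent selector exists when $k=1$ and $m\in\{2,3\}$. The second is whether the example in Theorem 3 can be made ergodic.

## Appendix A: Assumptions

**Assumption 1.** The process $Z$ is the stationary solution of the VAR equation, with $\det(I-\sum_iA_iz^i)\ne0$ for $|z|\le1$. Also $p_0\le q$, and $A_{p_0}\ne0$ if $p_0\ge1$.

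**Assumption 2.** The errors are strictly stationary and serially uncorrelated, with mean zero and finite covariance $\Sigma\succ0$.

**Assumption 3.** The sample autocovariances of $Z$ converge in probability to their population values.

The class $\mathcal W_m$ adds $m$-wise independence of the errors. Assumption 3 holds for ergodic errors, and it is automatic for $m\ge4$ (Appendix C.3). Our counterexamples have order $0$ or $1$, so they also meet the invertibility and irreducibility assumptions of Hellstern and Shojaie.

## Appendix B: Preliminary lemmas

### B.1 The sample loss

Let $x_{t,p}=(Z_{t-1}^T,\dots,Z_{t-p}^T)^T$. Let $\hat\Sigma_p$ be the average outer product of the least squares residuals over $p<t\le n$, so that $\hat L(p)=\operatorname{Tr}\hat\Sigma_p$. Let $\hat C_p$ and $\hat G_p$ be the averages of $\epsilon_tx_{t,p}^T$ and $x_{t,p}x_{t,p}^T$ over the same range. Under Assumptions 1–3, $\hat G_p$ converges to a positive definite matrix. For $p\ge p_0$, whenever $\hat G_p$ is invertible,
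$$\hat\Sigma_p=\frac1{n-p}\sum_{t=p+1}^n\epsilon_t\epsilon_t^T-\hat C_p\hat G_p^{-1}\hat C_p^T. \tag{3}$$

**Lemma 1.** *Suppose that Assumptions 1–3 hold, $\rho_n\ge n^{-1/2}$, and*
$$\Big\|n^{-1}\sum_{t=1}^n\epsilon_t\epsilon_{t-l}^T\Big\|_{L^2}\le Cl\rho_n\qquad(l,n\ge1).$$
*If $\lambda_n\to0$ and $\lambda_n/\rho_n^2\to\infty$ in probability, then $\hat p(\lambda_n)$ is consistent. The same holds with $\log\det\hat\Sigma_p$ in place of $\hat L(p)$.*

*Proof.* The moving average coefficients of $Z$ decay geometrically, so $\hat C_p=O_P(\rho_n)$. By (3), $\hat\Sigma_p-\hat\Sigma_{p_0}=O_P(\rho_n^2)$ for $p>p_0$, and $\hat\Sigma_{p_0}\to\Sigma$. This excludes overfitting. For $p<p_0$, the limit of $\hat\Sigma_p$ exceeds $\Sigma$ by a positive semidefinite matrix, which is nonzero because $A_{p_0}\ne0$. Both trace and determinant are then strictly larger, which excludes underfitting. ∎

### B.2 Cancelling dependence

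Consider a process with one-dimensional marginal $\mu$. For finite $S\subset\mathbb Z$, let $\varphi_S$ be the density of its values on $S$ relative to $\mu^S$, with $\varphi_\emptyset=1$. Its *interactions* are the Hoeffding components
$$u_S=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\varphi_T .$$
For nonempty $S$, $u_S$ integrates to zero in each variable, and it vanishes if $|S|=1$. The process is $m$-wise independent exactly when $u_S=0$ for $2\le|S|\le m$. Interactions average under mixtures with a common marginal. They multiply when $S$ splits into two independent parts.

The next lemma is a stationary relative of the correction argument of Alon, Goldreich and Mansour (2003).

**Lemma 2.** *Let $d\ge2$. Let $(v_S)_{d\le|S|<2d}$ be a shift-invariant family of kernels, each with $\mu$-integral zero in each variable, such that*
$$\sum_{S\ni0}\|v_S\|_\infty\le\frac1{16d}.$$
*Then some strictly stationary, $(d-1)$-wise independent process $V$ with marginal $\mu$ has interactions $v_S$ for $d\le|S|<2d$. If $v_S=0$ whenever $\operatorname{diam}S>D$, then $V$ is $4D$-dependent.*

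*Proof.* Activate each $S$ independently with probability $4\|v_S\|_\infty$. Keep the active sets that meet no other active set. The activation probabilities of the sets meeting $S$ sum to less than $1/2$. Hence $S$ is kept with probability $\pi_S\ge2\|v_S\|_\infty$.

Given the kept sets, draw independently from the density $1+v_S/\pi_S$ on each kept $S$, and from $\mu$ at all other times. The conditional density on a finite set $T$, relative to $\mu^T$, is
$$\prod_{S\subseteq T,\ S\text{ kept}}(1+v_S/\pi_S). \tag{4}$$
If $|T|<2d$, at most one kept set fits in $T$. The unconditional density is then $1+\sum_{S\subseteq T}v_S$, as required. Under the last hypothesis, $V_t$ uses only randomness attached to subsets of $[t-2D,t+2D]$. ∎

## Appendix C: Proofs

### C.1 Uncorrelated errors

*Proof of Proposition 1.* Start from $\sum_{j\ge1}2^{-j/2}G^j$, where the $G^j$ are independent i.i.d. standard normal sequences, and put $N_0=1$. All processes introduced below are mutually independent.

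At stage $j$, put $\delta=2^{-j}$. Replace $G^j$ by a stationary Gaussian process $U^j$ with unit variance and autocovariances $2^ja^{|h|}$ for $h\ne0$. Choose $a>0$ so small that $d_{\rm TV}(U^j,G^j)\le\delta$ on $[1,N_{j-1}]$ and $\sum_{h\ne0}2^ja^{|h|}<\delta^2/4$. The sum now has autocovariances $a^{|h|}$, so it is an AR(1) with uncorrelated errors.

If the selector is inconsistent for this process, stop. Otherwise choose $N_j>N_{j-1}$ at which it returns one with probability at least $1-\delta$. Take $I$ as in Section 2 with $N=N_j$. Let $V^j$ be Gaussian with unit variance and autocovariances
$$-2^ja^{|h|}\,\frac{\Pr(I_0=I_h=0)}{\Pr(I_0=I_h=1)}\qquad(h\ne0).$$
By (1), their absolute values sum to less than one, so $V^j$ exists. Replace $U^j$ by its splice with $V^j$. The splice is uncorrelated and has standard normal marginals.

If we never stop, the final sum is a white noise. On $[1,N_j]$ its law is within $2\cdot2^{-j}+3\sum_{l>j}2^{-l}=5\cdot2^{-j}$ of the AR(1) from stage $j$. The selector therefore returns one at $N_j$ with probability tending to one. Each sum considered is a factor of a product of systems that are mixing in the ergodic-theoretic sense. Hence each is ergodic. ∎

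### C.2 Triplewise independent errors

We first build one stage of the construction and then diagonalize. Processes take values in $\{-1,1\}\times\mathbb R^{k-1}$, and densities are relative to counting measure times Lebesgue measure. Call a strictly stationary process *regular* if

- it is finitely dependent, with mean zero and all moments;
- each finite-dimensional density is positive, with logarithm Lipschitz in the continuous coordinates.

The second property is preserved by independent products, finite mixtures and marginalization. An i.i.d. sequence $\epsilon^0$ with independent coordinates, one a fair sign and the others standard Laplace, is regular.

Let $K=e_2e_1^T$, so $K^2=0$. For regular $\epsilon$ and $a>0$, put
$$U_t=\epsilon_t+aK\epsilon_{t-1}=aKU_{t-1}+\epsilon_t. \tag{5}$$
This is a stable VAR(1) with errors $\epsilon$. Define $\bar\beta(h)$ like $\beta(h)$, but include the first coordinate at time $h-1$ in the future. Then $\beta\le\bar\beta$, and (5) gives $\bar\beta_U\le\bar\beta_\epsilon$.

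**Lemma 3.** *Let $\epsilon$ be regular and triplewise independent, let $i\ge1$, and put $\delta=2^{-i}$. There is $a\in(0,\delta)$ such that, for every sufficiently large $N$, some regular, triplewise independent $\epsilon'$ has the same marginal as $U$ and satisfies:*

1. *$d_{\rm TV}(\epsilon',U)\le2\delta$ on $[1,N]$;*
2. *$d_{\rm TV}(\epsilon',\epsilon)\le3\delta$ on $[1,i]$;*
3. *$\bar\beta_{\epsilon'}(h)\le\bar\beta_\epsilon(h)+4\delta\,\mathbf 1\{h\le N+1\}$ for $h\ge2$.*

*Proof.* Fix a finite set $S$. Start from the joint density of $(\epsilon_t)_{t\in S}$ and the first coordinates at the times in $(S-1)\setminus S$. The density of $(U_t)_{t\in S}$ is obtained by shifting each second coordinate by $\pm a$ and summing over the extra first coordinates. Thus $U$ is regular. Moreover, the ratio of the densities of $U$ and $\epsilon$ on $S$ tends to one uniformly as $a\to0$.

Since $\epsilon$ is triplewise independent, the interactions of $U$ with $|S|\le3$ tend to zero uniformly. They are also Lipschitz, being signed sums of bounded functions with Lipschitz logarithms. Choose $R$ such that $U$ is $R$-dependent for all $a$. If $2\le|S|\le3$ and $\operatorname{diam}S>2R$, then one point of $S$ is independent of the others, so $u_S=0$. We can therefore fix $a$ with
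$$\sum_{S\ni0,\ |S|\le3}\|u_S\|_\infty\le\delta/128$$
and with $d_{\rm TV}(U,\epsilon)\le\delta$ on $[1,i]$.

Let $N\ge\max(8R,i)$, take $I$ as in Section 2, and for $|S|\in\{2,3\}$ put
$$v_S=-u_S\,\frac{\Pr(I\equiv0\text{ on }S)}{\Pr(I\equiv1\text{ on }S)}.$$
By (2), Lemma 2 applies with $d=2$ and the marginal of $U$. It gives an $8R$-dependent process $V$. The factors in (4) are Lipschitz and lie in $[1/2,3/2]$, so $V$ is regular. Hence the splice $\epsilon'$ of $U$ and $V$ is regular too.

Condition on $I$, and let $|S|\in\{2,3\}$. If $I$ is not constant on $S$, then $S$ splits into two independent parts, one of them a singleton. The conditional interaction is then zero. The unconditional interaction is therefore
$$\Pr(I\equiv0\text{ on }S)\,u_S+\Pr(I\equiv1\text{ on }S)\,v_S=0 .$$
So $\epsilon'$ is triplewise independent. Claims 1 and 2 follow from (1).

For claim 3, the process $H_t=(I_t,I_tV_t)$ is $N$-dependent and independent of $U$. Thus $\bar\beta_{\epsilon'}(h)\le\bar\beta_U(h)+\beta_H(h-1)$. Setting $H_t=0$ for $-N<t\le0$ makes the past independent of $(H_t)_{t\ge1}$. This changes the past with probability at most $2\delta$, so $\beta_H(1)\le4\delta$. ∎

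*Proof of Theorem 1.* Suppose first that the selector is inconsistent for some process (5) with regular, triplewise independent errors. These errors are finitely dependent, so any $r^*$ works.

Otherwise, for each such $\epsilon$ and each $i$, fix $a$ from Lemma 3. Then fix $N=N(\epsilon,i)\ge i$ so large that the lemma applies and $\Pr\{\hat p_N(U)=1\}\ge1-2^{-i}$. Write $\Phi_i\epsilon=\epsilon'$.

Only countably many laws are reached from $\epsilon^0$ by finitely many maps $\Phi_i$. Hence there is a strictly increasing integer sequence $D(i)$ such that, for each of these laws, $D(i)>N(\epsilon,i)$ for all large $i$. Put $r^*(h)=1/i$ for $D(i)\le h<D(i+1)$, and $r^*(h)=1$ for $h<D(1)$.

If $r$ is as in the theorem, then $r(D(i))\ge1/i$ for infinitely many $i$. Among these indices choose $i_1<i_2<\cdots$ recursively, with
$$\epsilon^j=\Phi_{i_j}\epsilon^{j-1},\qquad N_j=N(\epsilon^{j-1},i_j)<D(i_j),\qquad i_{j+1}>N_j .$$
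By claim 2, the laws converge in total variation on every finite window. The limit $\epsilon^\infty$ is strictly stationary and triplewise independent.

Stage $j$ moves the marginal by a vector of norm at most $2^{-i_j}$. Every moment therefore stays bounded, and the limit has mean zero and all moments. Its marginal has a density, so its covariance is positive definite.

The coefficient $\beta(h)$ is a supremum over finite windows. Claim 3 thus passes to the limit and gives, for $h\ge2$,
$$\beta(h)\le4\sum_j2^{-i_j}\mathbf 1\{h\le D(i_j)\}\le4r(h)\sum_{i\ge1}i2^{-i}=8r(h).$$
In particular $\epsilon^\infty$ is ergodic, and $Z=\epsilon^\infty$ is a member of $\mathcal W_3$ of order zero. Finally, claims 1 and 2 give
$$\Pr\{\hat p_{N_j}(Z)=1\}\ge1-3\cdot2^{-i_j}-3\sum_{l>j}2^{-i_l}\longrightarrow1 . \qquad∎$$

### C.3 Deterministic penalties

*Proof of Proposition 2.* For $t>t'$ and $l\ge1$, the centered vector $\epsilon_t$ is independent of $(\epsilon_{t-l},\epsilon_{t'},\epsilon_{t'-l})$. Hence
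$$\mathbb E\Big\|\sum_{t=1}^n\epsilon_t\epsilon_{t-l}^T\Big\|_F^2=n(\operatorname{Tr}\Sigma)^2 .$$
Lemma 1 applies with $\rho_n=n^{-1/2}$.

Averages of pairwise independent, identically distributed, integrable variables converge to their mean (Etemadi, 1981), and do so in $L^1$ by uniform integrability. Apply this to $\epsilon_t\epsilon_t^T$. Together with the display and the moving average representation, it shows that Assumption 3 is automatic. ∎

*Proof of Corollary 1.* If the selector is consistent on $\mathcal M(r)$, then Theorem 1 gives $r<r^*$ eventually. Davydov's (1968) inequality bounds the covariance of a past variable $f$ and a future variable $g$, at distance $h$, by $C\beta(h)^{1/2}\|f\|_4\|g\|_4$. Apply it to the entries of $\epsilon_t\epsilon_{t-l}^T$, and use Cauchy–Schwarz for the $O(ln)$ overlapping pairs. This gives the hypothesis of Lemma 1 with
$$\rho_n^2=n^{-1}\Big(1+\sum_{h\le n}r^*(h)^{1/2}\Big)\longrightarrow0 .$$
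Take $\lambda_n=\rho_n$, which does not depend on $r$. ∎

### C.4 Eightwise independent errors

We expand MD and then show that no subsequential limit of $n\,\mathrm{MD}$ has an atom at zero.

*Proof of Theorem 2.* Let $\tilde x_t$ be the population residual of the last $kq$ entries of $x_{t,2q}$ on the first $kq$, normalized to have identity covariance. It has the form $\sum_{l\ge1}\Psi_l\epsilon_{t-l}$ with summable coefficients. By fourwise independence, the vectors $\xi_t=\operatorname{vec}(\epsilon_t\tilde x_t^T)$ are serially uncorrelated, with covariance $\Omega=I\otimes\Sigma\succ0$. For rational $s\ge0$ and integer $i\ge0$, define
$$X_n(s)=n^{-1/2}\sum_{t=1}^n\xi_{t+\lfloor sn\rfloor},\qquad \zeta_i=\sum_{t=q+1}^{2q}|\epsilon_{t+i}|^2-q\operatorname{Tr}\Sigma .$$
Equation (3) and block inversion give
$$n\{\hat L(q)-\hat L(2q)\}=\zeta_0+|X_n(0)|^2+o_P(1). \tag{6}$$
Thus $c_n\mathrm{MD}\to0$ in probability. The pairs $(\zeta_0,X_n)$ are tight in the product topology. Let $(\zeta,X)$ be any subsequential limit. We prove that
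$$\Pr\{\zeta+|X(0)|^2=0\}=0. \tag{7}$$
Then $nc_n\mathrm{MD}\to\infty$ in probability, and Proposition 2 completes the proof.

*Step 1: $(\zeta,X(s+\cdot))$ has the law of $(\zeta,X)$.* Let $f$ be bounded and continuous. Let $g$ be a bounded Lipschitz function of finitely many coordinates. A fixed time shift changes each coordinate of $X_n$ by $o_P(1)$. So, for fixed $b$,
$$\mathbb E f(\zeta_0)g(X_n)=\mathbb E\Big[b^{-1}\sum_{i<b}f(\zeta_i)\,g(X_n)\Big]+o(1).$$
By the mean ergodic theorem, the average converges in $L^1$, as $b\to\infty$, to a shift-invariant variable $\bar f$. Hence $\mathbb Ef(\zeta_0)g(X_n)-\mathbb E\bar fg(X_n)\to0$. The same holds with $X_n(s+\cdot)$ in place of $X_n$. Shifting time by $\lfloor sn\rfloor$ fixes $\bar f$ and turns $X_n$ into $X_n(s+\cdot)+o_P(1)$. This proves the claim.

*Step 2: quadratic variation.* For integers $0\le i<J$, put
$$D_i=(J/2)^{1/2}\{X((i+1)/J)-X(i/J)\}.$$
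We claim that, with $C$ depending only on $\Omega$,
$$\mathbb E|D_i|^4\le C,\qquad \mathbb E\Big\|b^{-1}\sum_{i<b}D_iD_i^T-\Omega\Big\|_F^2\le\frac Cb\quad(1\le b\le J). \tag{8}$$

Before passing to the limit, each $D_i$ is a normalized difference of two sums of about $n/J$ terms $\xi_t$. The $2J$ index sets are disjoint. Given $\eta>0$, keep finitely many $\Psi_l$ and replace each $\epsilon_t$ by a bounded, centered function of itself. This gives $\tilde\xi_t$ with $\|\xi_t-\tilde\xi_t\|_{L^2}\le\eta$. The differences $\xi_t-\tilde\xi_t$ are serially uncorrelated by fourwise independence. Along a further subsequence, the corresponding joint limits therefore satisfy $\|D_i-\tilde D_i\|_{L^2}\le\eta$.

A polynomial of degree four in the $\tilde\xi_t$ is a sum of terms that each involve at most eight errors. It thus has the same mean as under i.i.d. errors. In the i.i.d. case, $\tilde\xi$ is bounded, finitely dependent and uncorrelated. The moments of the normalized sums then converge to those of independent $N(0,\operatorname{Cov}\tilde\xi_0)$ vectors.

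By Fatou's lemma, the mean of any nonnegative polynomial of degree at most four in $(\tilde D_i)$ is at most its Gaussian value. Let $\eta\to0$ and use Fatou's lemma again. The same bound holds for $(D_i)$ with covariance $\Omega$, which gives (8).

*Step 3: no atom.* Let $F_s=\{\zeta+|X(s)|^2=0\}$. Put $w_s=X(s)/|X(s)|$, using a fixed unit vector if $X(s)=0$, and let $Q_s=\mathbf 1_{F_s}w_sw_s^T$.

The pairs $(\zeta,X(s))$ share one law, and $\mathbb E|X(s)-X(0)|^2\le2s\operatorname{Tr}\Omega$. Bounded Borel functions can be approximated by bounded continuous ones in $L^2$ of that law. It follows that $Q_s\to Q_0$ in $L^2$ and $\Pr(F_s\triangle F_0)\to0$ as $s\to0$.

On $F_0\cap F_{1/J}$ we have $|X(1/J)|=|X(0)|$. There, either $X(0)=D_0=0$, or expanding the square gives
$$(w_0^TD_0)^2=\frac{|D_0|^4}{2J|X(0)|^2}.$$
So $D_0^TQ_0D_0\to0$ in probability as $J\to\infty$. By (8) it also converges in $L^1$. For fixed $b$, Step 1 and (8) now give
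$$\begin{aligned}
o(1)&=b^{-1}\sum_{i<b}\mathbb E D_i^TQ_{i/J}D_i
=\mathbb E\operatorname{Tr}\Big(Q_0\,b^{-1}\sum_{i<b}D_iD_i^T\Big)+o(1)\\
&\ge\lambda_{\min}(\Omega)\Pr(F_0)-(C/b)^{1/2}+o(1).
\end{aligned}$$
Let $J\to\infty$ and then $b\to\infty$ to obtain (7). ∎

### C.5 Sevenwise independent errors

We build a triplewise independent process $U$ on which the method overfits. We then cancel its interactions of sizes four to seven.

*Proof of Theorem 3.*

*Step 1: a feedback process.* Divide time into *words* of length $\ell=4q+1$. Group these into *blocks* of $W$ words, where $W$ is a large odd integer. For $c=(h,a,b)$ with $q<h\le2q$ and $1\le a,b\le k$, define on words $w\in(\{-1,1\}^k)^\ell$
$$\chi_c(w)=w_{\ell,a}w_{\ell-h,b},\qquad \nu_y(w)=2^{-k\ell}\{1-y^T\chi(w)/W\}.$$
For $|y|_1\le W/2$, $\nu_y$ is a probability law. No $\chi_c$ involves the first $2q$ times of a word. Put
$$T_{i,c}=\sum_{t\in\text{block }i}U_{t,a}U_{t-h,b},\qquad Y_i=Y_{i-1}+T_i\in\mathbb Z^{qk^2}.$$
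Let $\mathcal F_i$ be generated by the blocks and the vectors $Y$ up to index $i$.

To generate block $i$, draw fresh independent uniforms $\omega_0,\omega_1,\omega_2$ on $[0,1)$ and set
$$\theta_j=\sqrt2\,j^4+\omega_2j^2+\omega_1j+\omega_0\pmod1,\qquad 1\le j\le W.$$
Vandermonde matrices with distinct integer nodes are nonsingular, so the $\theta_j$ are triplewise independent uniforms. (Janson, 1988, uses the linear form of this device.) Let word $j$ be the quantile transform of $\theta_j$ under $\nu_{Y_{i-1}}$, for a fixed ordering of the words.

Call a nonempty product of distinct entries $U_{t,a}$ a *character*. Given $\mathcal F_{i-1}$, the words of block $i$ are triplewise independent. This has the following consequence.

> (★) A character involving at most three times, all in block $i$, has conditional mean $-Y_{i-1,c}/W$ if it is a copy of $\chi_c$ in one word. Otherwise its conditional mean is zero.

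Thus $\mathbb E(T_i\mid\mathcal F_{i-1})=-Y_{i-1}$, and
$$Y_i=T_i-\mathbb E(T_i\mid\mathcal F_{i-1}). \tag{9}$$

We must check that $|Y_i|_1\le W/2$. By Weyl's (1916) estimate, $W^{-1}\sum_{j\le W}e^{2\pi\mathrm i\,p(j)}\to0$ for a nonconstant polynomial $p$ with fixed irrational leading coefficient, uniformly in its other coefficients. Every nonzero integer combination of $\theta_{j-1}$ and $\theta_j$ is such a polynomial. Its degree is three or four, and its leading coefficient does not depend on $\omega$.

The Erdős–Turán–Koksma inequality bounds discrepancy on rectangles by finitely many such averages plus an arbitrarily small error. So the pairs $(\theta_{j-1},\theta_j)$ equidistribute on rectangles, uniformly in $\omega$. Now
$$T_i=\sum_{j=2}^W\phi(\theta_{j-1},\theta_j)+O(1),$$
where $\phi$ is a step function on at most $4^{k\ell}$ rectangles, bounded in terms of $k$ and $q$. By (9), $|Y_i|_1=o(W)$, uniformly in $\omega$ and in the past. Fix $W$ large enough that $|Y_i|_1\le W/2$ always holds.

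The pairs $(Y_i,\text{block }i)$ then form a finite Markov chain. Take its two-sided stationary version on one recurrent class.

*Step 2: triplewise independence.* Let $\psi$ be a character involving at most three times. Let $i$ and $j$ be the first and last blocks that it involves. We claim that
$$\mathbb E(\psi\mid\mathcal F_{i-2})=0. \tag{10}$$

By (★), the conditional mean given $\mathcal F_{j-1}$ vanishes unless the part of $\psi$ in block $j$ is a copy of some $\chi_c$. In that case it equals $-Y_{j-1,c}\psi'/W$, where $\psi'$ is either $1$ or a character at one earlier time. If $\psi'$ is $\mathcal F_{j-2}$-measurable, then (9) proves (10).

Otherwise $\psi'$ lies in block $i=j-1$, and
$$\mathbb E(Y_{i,c}\psi'\mid\mathcal F_{i-1})=\mathbb E(T_{i,c}\psi'\mid\mathcal F_{i-1}).$$
Consider one term $U_{t,a}U_{t-h,b}\psi'$ on the right.

- If $t-h$ is in block $i$, then (★) shows that the conditional mean is a multiple of an entry of $Y_{i-1}$.
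- If not, $t$ is among the first $2q$ times of the block. Then $U_{t,a}\psi'$ is identically one or has conditional mean zero. The term has conditional mean $U_{t-h,b}$ or zero.

In both cases the mean given $\mathcal F_{i-2}$ is zero, which proves (10). So $U$ is triplewise independent, with uniform marginals.

*Step 3: summable interactions.* Let $\psi$ involve four to seven times. Split it as $\psi_-\psi_+$ at its largest gap, of length $g$. One factor involves at most three times. If that factor is $\psi_+$, then (10) gives $\mathbb E\psi=0$ once $g>3W\ell$.

Suppose instead that it is $\psi_-$. A finite irreducible chain converges geometrically to its stationary law within the appropriate cyclic class. So the conditional mean of $\psi_+$, given the blocks up to the end of $\psi_-$, is within $C\gamma^g$ of a function of the cyclic class, for some $\gamma<1$. That class is determined by the state at any earlier time. By (10), $|\mathbb E\psi|\le C\gamma^g$.

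Shift $U$ by an independent uniform element of $\{0,\dots,W\ell-1\}$. It becomes strictly stationary and remains triplewise independent. Each interaction $u_S$ is the sum of $(\mathbb E\psi)\psi$ over the characters involving exactly the times in $S$. Since $g\ge\operatorname{diam}S/6$,
$$\sum_{S\ni0,\ 4\le|S|\le7}\|u_S\|_\infty<\infty .$$
For small $\kappa>0$, apply Lemma 2 with $d=4$ and $v_S=-\kappa u_S/(1-\kappa)$ to obtain $V$. Let $Z$ be the whole process $U$ with probability $\kappa$, and $V$ otherwise. All interactions of sizes two to seven vanish. So $Z$ is a white noise in $\mathcal W_7$.

*Step 4: overfitting.* Work on the event $Z=U$. The sums $\sum_{t\le n}U_{t,a}U_{t-h,b}$ are bounded for $q<h\le2q$, because $Y$ is bounded. For $0\le h\le q$, apart from $h=0$ with $a=b$, the block sums are bounded martingale differences by (★). Hence
$$\hat G_p=I+O_P(n^{-1/2}),\qquad \hat C_q=O_P(n^{-1/2}),\qquad \hat C_{2q}=(\hat C_q,0)+O(n^{-1}).$$
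Since $|U_t|^2=k$, equation (3) gives
$$\hat L(p)=k-\|\hat C_p\|_F^2+O_P(n^{-3/2})\qquad(p\le2q).$$
Therefore $\mathrm{MD}=O_P(n^{-3/2})$, and $nc_n\mathrm{MD}\to0$ in probability. On the other hand,
$$n\{\hat L(0)-\hat L(1)\}\ge\Big(n^{-1/2}\sum_{t=2}^nU_{t,1}U_{t-1,1}\Big)^2+o_P(1).$$

The block sums of $U_{t,1}U_{t-1,1}$ are stationary, ergodic, bounded martingale differences. Each adds an odd number $W\ell$ of signs, so its variance is at least one. By the central limit theorem for such sequences (Billingsley, 1961), the normalized sum has a nondegenerate normal limit.

Order one therefore beats order zero with conditional probability tending to one. The lower limit in the theorem is at least $\kappa$. ∎
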